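# Linear Cover Time under Action Noise on Known Undirected Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian options are meant to shorten the time an agent needs to visit every state. We study this time when each action is obeyed only with probability $\varepsilon$ and is otherwise replaced by a random one. For every fixed $\varepsilon>0$ and $\Delta$, we show that an agent that knows a connected undirected graph with $n$ states and maximum degree at most $\Delta$ can visit all states and return in $O(n)$ expected steps. This order is optimal. It improves the $n^{1+o(1)}$ bound of Bukh and Dubroff and answers the question of whether a linear bound holds. The policy uses memory and is assembled from the smoothest eigenvectors of source Laplacians. For known undirected graphs of arbitrary degree with $m$ state-action pairs, we obtain $O(\varepsilon^{-1}m\log^2 n)$. Examples show that the linear bound can fail for unbounded degrees and for directed graphs.

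## 1 Introduction

A standard measure of exploration is the cover time, the expected number of steps needed to visit every state. Eigen-options [1] and cover options [2] use Laplacian eigenvectors to accelerate a random walk. Theophilou and Şimşek [3] add a diagonal novelty term to the Laplacian and prove that low eigenvectors of this *source Laplacian* have ascending paths to novel states. Their guarantee does not bound the cover time, and it presumes that the agent can follow a path.

Suppose instead that an action is obeyed only with a small probability $\varepsilon$. Covering is then difficult even when the graph is known, as when an agent searches a mapped environment for a hidden reward. In a tree-like region, noise carries the agent away from a chosen state faster than it can steer back, so depth-first search breaks down. A plain random walk needs $\Omega(n\log n)$ steps on every simple graph [4], and order $n^2$ steps on a path.

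This model is known as the $\varepsilon$-time-biased random walk [5, 6]. A linear cover time is known for special families, such as regular expanders of bounded degree [7]. For all graphs of bounded degree, Bukh and Dubroff [8] proved a bound of $n^{1+o(1)}$ and left the linear bound open (their Question 2).

We prove the linear bound. **On every known connected undirected graph of maximum degree at most $\Delta$, and for every $\varepsilon\in(0,1]$, some policy visits all states and returns in at most $C(\Delta,\varepsilon)\,n$ expected steps** (Theorem 6.2). Any fixed amount of control therefore achieves the same order as full control.

The proof removes two kinds of slowdown. Where the graph grows quickly, the last few states are hard to find. There we place sources on a sparse network of paths to the unfinished states and switch them off as those states are reached. Where the graph grows slowly, a walk wastes time by diffusing. There we use local options that cover a region and almost always return to their starting point. Their rare failures are balanced exactly by a small steering flow, which lets the two mechanisms operate together at all scales.

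## 2 Preliminaries

Let $G=(V,E)$ be a finite connected undirected graph with $n\ge2$ vertices. Loops and parallel edges are allowed. A non-loop edge gives two opposite *arcs*, and a loop gives one. The actions at $x$ are the $\deg(x)$ arcs leaving it. We write $m$ for the number of arcs and fix $\Delta\ge2$ with $\deg(x)\le\Delta$ for all $x$.

At each step the agent selects an arc. With probability $\varepsilon$ it follows that arc, and otherwise it follows a uniformly random arc leaving its state. Policies may depend on $G$, on the history and on private randomness. The agent can therefore realize any distribution on the arcs at $x$ that gives each arc probability at least $(1-\varepsilon)/\deg(x)$.

An *option* is a policy with a starting state and an almost surely finite stopping rule. Each call to an option is independent of the past. An *empty option* stops at once. A *tour of $S$ from $o$* is an option that starts at $o$, visits every vertex of $S$, and stops at $o$. Its *load* $\nu(y)$ is the expected number of steps taken from $y$. We put $\nu(X)=\sum_{y\in X}\nu(y)$.

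We write $d$ for graph distance and $X^{+t}=\{y:d(y,X)\le t\}$. Note that $|\{x\}^{+t}|\le\Delta^{t+1}$. A set $S$ has *depth at most $D$ over* $Z\subseteq S$ if each of its vertices is joined to $Z$ by a path in $S$ of length at most $D$.

Logarithms are natural. Suppose that each of $N\ge1$ items is removed in each round with conditional probability at least $1/L$. Some item survives $t$ rounds with probability at most $Ne^{-t/L}$, so

$$
\mathbb E[\text{number of rounds until all are removed}]\le 1+L(1+\log N). \tag{1}
$$

## 3 Source Laplacian Weights

For a nonempty set $X\subseteq V$, let $P_X$ be the random walk matrix with the states of $X$ made absorbing. Let $\Gamma$ be diagonal, with entry $0$ on $X$ and $\Delta-1$ elsewhere. Then $I+\Gamma-P_X$ has the form of a source Laplacian [3], with sources $X$. Its eigenvalue of least real part is $0$. The corresponding eigenvector that equals $1$ on $X$ is

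$$
f_X(x)=\mathbb E_x[\Delta^{-\tau_X}],
$$

where $\tau_X$ is the time at which the plain random walk hits $X$. Set

$$
\alpha=\varepsilon/10,\qquad \psi_X=f_X^{\,\alpha/\log\Delta}.
$$

Call $w:V\to(0,\infty)$ *smooth* if $w(y)\le(1+\varepsilon/4)w(x)$ for all adjacent $x,y$. Positive multiples and pointwise maxima of smooth functions are smooth.

Theorem 3.1 shows that $\psi_X$ is smooth and localized. Theorem 3.2 turns a smooth function into a policy that can call unreliable options. Two lemmas for dividing and joining tours follow.

**Theorem 3.1** (Smoothness and decay). The function $\psi_X$ is smooth, equals $1$ on $X$, and satisfies $\psi_X(y)\le e^{-\alpha d(y,X)}$.

*Proof.* Starting from $y$, we have $\tau_X\ge d(y,X)$, which gives the decay. For $x\notin X$, the eigenvector equation reads $\Delta f_X(x)=(P_Xf_X)(x)$. Hence $f_X(y)\le\Delta^2f_X(x)$ for each neighbor $y$. This also holds for $x\in X$, since $f_X\le1$. Therefore $\psi_X(y)/\psi_X(x)\le e^{2\alpha}\le1+\varepsilon/4$. $\square$

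**Theorem 3.2** (Laps). Let $w$ be smooth and $o\in V$. Consider finitely many options $a$, each with a starting state $b_a$, a *rate* $\lambda_a>0$, and a connected set $R_a\ni b_a$. A call either *succeeds* and stops at $b_a$, or *fails*, with probability $p_a<1$, and stops in $R_a$. Assume

$$
\sum_{a:\,x\in R_a}\lambda_ap_a\le\frac{\varepsilon}{4}w(x)\qquad\text{for all }x. \tag{2}
$$

Then there is an option from $o$ to $o$, called a *lap*, with the following properties.

1. The expected number of calls to $a$ is $\lambda_a$.
2. Outside these calls, the expected number of steps from $y$ is at most $2\deg(y)w(y)$.
3. If a walk $b_a=x_0,\dots,x_t=o$ satisfies $\sum_{i<t}1/w(x_i)\le\Lambda$, then some call to $a$ succeeds with probability at least
$$
\frac{(1-p_a)^2\lambda_a}{1+\lambda_a(1+\Lambda)}.
$$

*Proof.* Add to $V$ a node $*$ and one node for each option. Define a flow $J$ as the sum of four parts.

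- Each arc $x\to y$ of $G$ carries $\max\{w(x),w(y)\}$.
- The arcs $*\to o$ and $o\to *$ each carry $1$.
- The arc $b_a\to a$ carries $\lambda_a$, and $a\to y$ carries $\lambda_a\Pr(a\text{ stops at }y)$.
- For each $a$ and $y\in R_a$, an amount $\lambda_a\Pr(a\text{ fails and stops at }y)$ travels from $y$ to $b_a$ along a simple path in $R_a$.

Inflow equals outflow at every node. Denote the common value at $x$ by $\pi(x)$. The Markov chain that chooses arcs in proportion to $J$ is irreducible and has stationary measure $\pi$. A lap is one excursion of this chain from $*$. A visit to node $a$ is implemented by calling $a$.

By smoothness and (2), the flow on arcs of $G$ leaving $x$ totals at most $(1+\varepsilon/2)\deg(x)w(x)$. Each such arc carries at least $w(x)$. Conditional on moving in $G$, each arc therefore has probability at least $(1-\varepsilon)/\deg(x)$, so the agent can implement the chain. Since $\pi(*)=1$, the cycle formula for stationary measures shows that the expected number of uses of an arc in a lap equals its flow. This proves properties 1 and 2.

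For property 3, let $h(x)$ be the probability that the chain started at $x$ reaches $a$ before $*$. Let $Q$ be the transition matrix. The function $\pi\cdot(h-Qh)$ vanishes outside $\{a,*\}$, equals $-h(o)$ at $*$, and sums to zero. Consequently,

$$
h(o)=\sum_x\pi(x)h(x)(h-Qh)(x)=\frac12\sum_{e:x\to y}J(e)\,(h(x)-h(y))^2.
$$

Erase loops from the given walk. In the last sum, keep only the arcs in both directions along the resulting path $*,o,\dots,b_a,a$. The reciprocals of the smaller flow on each of its edges sum to at most $1+\Lambda+1/(\lambda_a(1-p_a))$. Along the path, $h$ changes from $0$ to $1$. Cauchy–Schwarz gives

$$
h(o)\ge\Big(1+\Lambda+\frac1{\lambda_a(1-p_a)}\Big)^{-1}\ge\frac{\lambda_a(1-p_a)}{1+\lambda_a(1+\Lambda)}.
$$

Finally, the first call to $a$, if there is one, succeeds with probability $1-p_a$. $\square$

The next lemma adapts the exponential-shift partition of [9] and the overlap estimate of [10].

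**Lemma 3.3** (Random partition). Take nonempty vertex sets $Y_i$, called *centers*, with offsets $\sigma_i\ge0$. Let $\xi_i$ be independent exponential variables of rate $\beta$, capped at $r\in(0,\infty]$. Assign each vertex $x$ to the index minimizing the *score* $d(x,Y_i)-\sigma_i-\xi_i$, breaking ties in a fixed order. Let $U_i$ be the set assigned to $i$.

1. If $x\in U_i$, every shortest path from $x$ to $Y_i$ lies in $U_i$.
2. For every vertex $y$ and $t\ge0$,
$$
\Pr(d(y,U_i)\le t)\le e^{2\beta t}\Pr(y\in U_i)+e^{-\beta(r-2t)}.
$$

*Proof.* Along a shortest path to $Y_i$, score $i$ falls by one at each step, and no score falls faster. This proves the first claim.

For the second, condition on all the other shifts. There is a threshold $z$ such that $y\in U_i$ whenever $\xi_i>z$, while $d(y,U_i)\le t$ forces $\xi_i\ge z-2t$. If $z<r$, then $\Pr(\xi_i\ge z-2t)\le e^{2\beta t}\Pr(\xi_i>z)$. If $z\ge r$, this probability is at most $e^{-\beta(r-2t)}$. $\square$

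**Lemma 3.4** (Joining tours). Let $C_1,\dots,C_q$ be disjoint connected sets with connected union, and let $x_1\in C_1$. Root a spanning tree of their adjacency graph at $C_1$. For $i>1$, choose a vertex $x_i$ in the parent of $C_i$ that is adjacent to $C_i$. Put $\bar C_i=C_i\cup\{x_i\}$. Given a tour of each $\bar C_i$ from $x_i$, there is a tour of $\bigcup_iC_i$ from $x_1$ that runs each given tour exactly once and takes no other steps.

*Proof.* Run the tour of $C_1$. When the tour of a parent first reaches $x_i$, pause it and recursively run the tour of $\bar C_i$. That tour ends at $x_i$, where the parent resumes. $\square$

## 4 Exploration via Laps

Fix $\Delta$ and $\varepsilon$, and put $c=\lceil 8+36\alpha^{-1}\log\Delta\rceil$. Starting from an integer $\rho_0$, define

$$
\rho_{k+1}=\rho_k^3,\quad r_k=\rho_k^2,\quad s_k=(10r_k)^c,\quad D_k=2s_k,\quad F_k=D_{k+1}^{\,c},\quad \theta_k=e^{-\alpha\rho_k/10}.
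$$

Each of $r_k,s_k,D_k,F_k$ is bounded by a fixed power of $\rho_k$. We take $\rho_0$ sufficiently large in terms of $\Delta$ and $\varepsilon$. All inequalities between these parameters below then hold for every $k$.

We recursively define $\mathrm{Tour}(K,S,o)$ for any set $S$ of depth at most $D_K$ over $\{o\}$. Begin with $S_K=S$ and $Z_K=\{o\}$. For $k=K-1,\dots,0$, we construct a remaining set $S_k$ and a set of *hubs* $Z_k\supseteq Z_{k+1}$ such that $S_k$ has depth at most $D_k$ over $Z_k$. Write

$$
\Omega_k=S_k^{+\rho_k},\qquad u_k=|\Omega_k|.
$$

While describing level $k$, we omit its subscript from $\rho,r,s,F$.

**Hubs.** Call $x\in S_{k+1}$ *thin* if $|\{x\}^{+4r}|<F$, and *thick* otherwise. Choose a maximal set of thick vertices whose balls of radius $4r$ are disjoint. Add these vertices to $Z_{k+1}$ to obtain $Z_k$. The balls lie in $\Omega_{k+1}$, so at most $u_{k+1}/F$ hubs are added. Every thick vertex is within distance $8r$ of $Z_k$.

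**Cells.** Apply Lemma 3.3 with $\beta=\rho^{-3/2}$ and cap $r$. Each thin vertex is a center with offset $0$. The set $Z_k$ is one further center, with offset $8r$. For each $x\in S_{k+1}$, choose a shortest path to its assigned center. A *cell* is the union of the chosen paths to one center, and we discard empty cells. The cell of $Z_k$ is *central*, and the others are *ordinary*.

The cells are disjoint and cover $S_{k+1}$. Every vertex of $S_{k+1}$ has minimum score at most $0$. An ordinary cell therefore has depth at most $r$ over its center. The central cell contains $Z_k$, because its score there is at most $-8r$, and it has depth at most $9r$ over $Z_k$. In particular,

$$
C^{+2\rho}\subseteq S_{k+1}^{+10r}\subseteq\Omega_{k+1}\qquad\text{for every cell }C. \tag{3}
$$

Thinness gives $|C^{+2\rho}|<F$ for each ordinary cell. Moreover, fewer than $F$ thin vertices lie within $2r$ of any vertex $y$, since they are all within $4r$ of one another. Thus at most $F$ centers, including $Z_k$, can have a cell within $2\rho$ of $y$. By Lemma 3.3, the expected number of such cells is at most

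$$
e^{4\beta\rho}+Fe^{-\beta(r-4\rho)}\le1+5\rho^{-1/2}.
$$

Summing over $y\in\Omega_{k+1}$, we can fix the shifts so that

$$
\sum_C|C^{+2\rho}|\le(1+5\rho^{-1/2})\,u_{k+1}. \tag{4}
$$

**Groups.** The adjacency graph of the cells is connected. Indeed, every cell meets $S_{k+1}$, and each vertex of $S_{k+1}$ has a path within that set to $Z_{k+1}$. Root a spanning tree of this graph at the central cell.

Repeatedly select a lowest ordinary cell whose remaining subtree contains at least $F$ vertices of $G$, and remove that subtree as a *large group*. An ordinary cell has fewer than $F$ vertices and fewer than $\Delta F$ children. A large group therefore has at most $2\Delta F^2$ vertices.

When this process ends, each remaining subtree of a child of the root has fewer than $F$ vertices. Call it a *medium group* if it has at least $s$ vertices, and a *small group* otherwise. Let $S_k$ be the union of the central cell and the small groups. Its depth over $Z_k$ is at most $9r+s\le D_k$, as required. Also, $S_k\subseteq S_{k+1}^{+9r}$ and $\Omega_k\subseteq\Omega_{k+1}$.

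**Options.** Each large or medium group gives an option $a$ of level $k$ and rate $1/\rho_k$. For a large group, $b_a$ is any of its vertices in $S_{k+1}$. For a medium group, $b_a$ is any of its vertices adjacent to the central cell.

Apply Lemma 3.4 to the cells of the group, starting at $b_a$. Each $\bar C_i$ has depth at most $2r+1\le D_k$ over $\{x_i\}$, so we can use $\mathrm{Tour}(k,\bar C_i,x_i)$ for it. The option stops and fails as soon as the tour of some $\bar C_i$ moves outside $\bar C_i^{+\rho}$. It succeeds if the joined tour finishes. Set $R_a=\bigcup_iC_i^{+2\rho}$. This set is connected and contains every possible stopping state.

After the last level, give each vertex of $S_0$ an empty option of level $0$ and rate $1/\rho_0$. These options always succeed.

**Routes.** We connect the options to $o$ by paths called *segments*. Each segment belongs to one of the following families and has the length bound $\ell$ of that family.

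| Family | One segment from each | Ends in | Length bound $\ell$ | Number of segments |
|---|---|---|---|---|
| Long, level $k$ | new hub and large-group start | $Z_{k+1}$ | $D_{k+1}$ | at most $2u_{k+1}/F_k$ |
| Short, level $k$ | medium-group start | $Z_k$ | $10r_k$ | at most $u_{k+1}/s_k$ |
| Final | vertex of $S_0$ | $Z_0$ | $D_0$ | at most $u_0$ |

Long segments lie in $S_{k+1}$. Short segments enter the central cell at their first step and stay there. Final segments lie in $S_0$.

The *route* of an option begins with its own segment. From the hub where a segment ends, it continues along that hub's segment, until it reaches $o$. A route uses each family at most once.

Let $w_a$ be the pointwise maximum of $\ell^2\psi_X$ over the segments $X$ of the route of $a$. If $a$ comes from a group at level $k$, include $\theta_k\psi_{R_a}$ in this maximum.

---

**Algorithm 1** $\mathrm{Tour}(K,S,o)$

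1. Construct the options and routes above, and mark every option *active*.
2. While some option is active:
   1. Set $w=\max\{w_a:a\text{ active}\}$.
   2. Run one lap from $o$ with weight $w$ and the active options.
   3. Deactivate every option that had a successful call during the lap.

---

Once every option has succeeded, all of $S$ has been visited. Section 6 verifies that the laps satisfy (2) and bounds their cost.

## 5 Related Work

The source Laplacian is due to Theophilou and Şimşek [3], who build on Steinerberger's spectral paths [11]. Their options climb several eigenvectors greedily. Our laps instead use small powers of the smoothest eigenvectors to bias a walk. Jinnai et al. [2] proposed cover time as an objective for option discovery. Klissarov and Machado [12] evaluated Laplacian options under randomly overwritten actions.

Azar et al. [5] introduced biased walks and implemented slowly varying edge weights by occasional steering. Haslegrave, Sauerwald and Sylvester [6] studied time-dependent biases. The closest results are the linear bound for regular expanders of bounded degree [7] and the general bound of Bukh and Dubroff [8], which already combines steering with a decomposition into pieces of small diameter. In the related model where the agent chooses between two random neighbors, Georgakopoulos et al. [13] proved linear bounds for tori and for trees of bounded degree.

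The partition in Lemma 3.3 comes from [9, 10]. The energy comparison in Theorem 3.2 is standard for non-reversible chains; see [14]. Our contribution is the construction of Section 4 and its analysis, which combine sparse routes with balanced failures so that the losses at different scales are summable.

## 6 Cover Time Analysis

The induction needs both a bound on total load near the target set and a pointwise bound farther away. Define

$$
A_0=D_0^{\,c},\qquad A_{k+1}=(1+6\rho_k^{-1/2})A_k.
$$

For sufficiently large $\rho_0$, we have $A_k\le2A_0$ for all $k$.

**Theorem 6.1** (Local tours). Let $G$ be a known connected undirected graph of maximum degree at most $\Delta$, and let $S$ have depth at most $D_K$ over $\{o\}$. Then Algorithm 1 is a well-defined tour of $S$ from $o$, and its load satisfies

$$
\nu(S^{+\rho_K})\le A_K\,|S^{+\rho_K}|, \tag{5}
$$

$$
\nu(y)\le e^{-\alpha d(y,S)/4}\qquad\text{for }y\notin S^{+\rho_K}. \tag{6}
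$$

*Proof.* We use strong induction on $K$. When $K=0$, all options are empty and the argument uses no induction hypothesis.

**Step 1: the laps exist.** Consider a group option at level $k$. To fail, the tour of one of its cells must visit a vertex at distance $\rho_k+1$ from $\bar C_i$. Each cell has fewer than $F_k$ such vertices. The unstopped tour would take a step from any such vertex it visits, so (6) gives

$$
p_a\le2\Delta F_k^3e^{-\alpha\rho_k/4}\le1/\rho_k.
$$

A vertex $x$ lies in the sets $R_a$ of at most $F_k$ groups at level $k$. Their contribution to the left side of (2) is at most

$$
2\Delta F_k^4e^{-\alpha\rho_k/4}\le\theta_k^2.
$$

If any of them is active, then $w(x)\ge\theta_k$. The sum over all levels is therefore at most $w(x)\sum_k\theta_k\le\varepsilon w(x)/4$. Since $w$ is smooth, Theorem 3.2 applies.

**Step 2: the cost of calls.** While $a$ is active, $w\ge\ell^2$ on each segment of its route. We may thus take

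$$
\Lambda=1\ge\frac1{10r_0}+\sum_k\frac1{D_k}.
$$

An active option of level $k$ succeeds in a lap with conditional probability at least

$$
\frac{(1-1/\rho_k)^2}{\rho_k+2}\ge\frac1{\rho_k+5}. \tag{7}
$$

In particular, the algorithm terminates almost surely. Each lap in which the option is active makes $1/\rho_k$ calls to it in expectation. Its expected total number of calls is therefore at most $1+5/\rho_k$.

Before a group option stops, the tour of each cell takes steps only from $\bar C_i^{+\rho_k}\subseteq C_i^{+2\rho_k}$. By (5), a call has expected length at most $A_k\sum_i|C_i^{+2\rho_k}|$. The cells forming $S_k$ contribute at least $u_k$ to the left side of (4). All calls to groups at level $k$ therefore cost at most

$$
(1+5/\rho_k)\,A_k\big[(1+5\rho_k^{-1/2})u_{k+1}-u_k\big] \tag{8}
$$

in expectation. By (3), they take no steps from outside $\Omega_K$.

**Step 3: the load outside calls.** In each lap, this load at $y$ is at most $2\Delta w(y)$. We bound $w$ by a sum of maxima: one for each segment family, and one for the sets $R_a$ at each level.

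Fix a segment family of level $k$, counting the final family as level $0$. Let $\ell$ be its length bound, $N$ its number of segments, and $X$ their union. An option whose route uses this family has level at most $k$. By (7), it succeeds in each lap with probability at least $1/(2\ell)$.

The part of its route before this segment has length at most $\ell$. That part is empty for short and final segments. For long segments, it has length at most $10r_k+\sum_{i\le k}D_i\le D_{k+1}$. At most $k+2\le\ell$ options of level at most $k$ start at any one vertex. Hence at most $\ell\Delta^{t+2\ell+1}$ options use a segment of this family at distance $t$ from $y$.

By (1), all these options are inactive after $O(\ell(t+\ell))$ laps in expectation, with a constant depending only on $\Delta$. Until then, their segments contribute at most $\ell^2e^{-\alpha t}$ to the maximum at $y$. Over the entire tour, the family contributes a load of at most

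$$
2\Delta\ell^2\sum_{t\ge d(y,X)}e^{-\alpha t}\,O(\ell(t+\ell))\le\ell^5e^{-\alpha d(y,X)/2}. \tag{9}
$$

We split this into a *near* part, where $d(y,X)<36\alpha^{-1}\log\ell$, and a *background* part. The near part sums to at most

$$
N(\ell+1)\Delta\,\ell^{\,5+36\alpha^{-1}\log\Delta}\le N\ell^{c-1}.
$$

By the table in Section 4, the near parts of the long and short families at level $k$ total at most

$$
\frac{2u_{k+1}}{D_{k+1}}+\frac{u_{k+1}}{10r_k}\le\frac{u_{k+1}}{\rho_k}. \tag{10}
$$

The near part of the final family totals at most $D_0^{c-1}u_0$. At every other vertex, (9) is at most $\ell^{-1}e^{-\alpha d(y,X)/3}$.

Next let $X$ be the union of the sets $R_a$ of the groups at level $k$. If $R_a$ is at distance $t$ from $y$, its group has a cell center within $t+2r_k$ of $y$. There are at most $\Delta^{t+2r_k+1}$ such groups. The same argument bounds their contribution by

$$
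2\Delta\theta_k\sum_{t\ge d(y,X)}e^{-\alpha t}\,O(\rho_k(t+r_k))\le\rho_k^{-1}e^{-\alpha d(y,X)/3}.
$$

We count all of this as background. The total background load is thus at most

$$
g(y)=\frac1{\rho_0}e^{-\alpha d(y,S_0)/3}+\sum_{k<K}\frac3{\rho_k}\exp\Big(-\frac\alpha3\,d\big(y,S_{k+1}^{+10r_k}\big)\Big). \tag{11}
$$

**Step 4: summing over scales.** Fix $j\le K$. The set $S_0$ and the sets $S_{k+1}^{+10r_k}$ with $k<j$ all lie within distance $\sum_{i<j}10r_i\le\rho_j/8$ of $S_j$. If $y\notin\Omega_j$, its distance from each of these sets is at least $\frac78d(y,S_j)$. Their terms in (11) have coefficients summing to at most $1$, so together they contribute at most

$$
e^{-\alpha d(y,S_j)/4}. \tag{12}
$$

All near parts are supported within distance $\rho_K/8+36\alpha^{-1}\log D_K\le\rho_K$ of $S$. Outside $\Omega_K$ there is therefore only background load. Taking $j=K$ in (12) proves (6).

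For $y\in\Omega_{j+1}\setminus\Omega_j$, equations (11) and (12) give

$$
g(y)\le e^{-\alpha\rho_j/4}+\sum_{k\ge j}\frac3{\rho_k}\le\frac5{\rho_j}.
$$

On $\Omega_0$ we have $g\le1$. Adding these bounds, (8), (10) and the near part of the final family, we obtain

$$
\begin{aligned}
\nu(\Omega_K)&\le A_0u_0+\sum_{k<K}\Big\{(1+5/\rho_k)A_k\big[(1+5\rho_k^{-1/2})u_{k+1}-u_k\big]+\frac{6u_{k+1}}{\rho_k}\Big\}\\
&\le A_0u_0+\sum_{k<K}\big(A_{k+1}u_{k+1}-A_ku_k\big)=A_Ku_K.
\end{aligned}
$$

In the second inequality, the error terms of order $A_ku_{k+1}/\rho_k$ are absorbed by $A_ku_{k+1}/\sqrt{\rho_k}$. This proves (5). $\square$

**Theorem 6.2** (Linear cover time). For every $\Delta\ge2$ and $\varepsilon\in(0,1]$, there is a constant $C(\Delta,\varepsilon)$ with the following property. On every known connected undirected graph with $n$ vertices and maximum degree at most $\Delta$, and from every starting vertex, some policy visits all vertices and returns in at most $C(\Delta,\varepsilon)\,n$ expected steps.

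*Proof.* Choose $K$ with $D_K\ge n$ and apply (5) with $S=V$. The expected length is $\nu(V)\le A_Kn\le2A_0n$. $\square$

**Corollary 6.3** (Two choices). Suppose instead that the agent chooses between two independent uniformly random arcs at each step, as in [13]. It can cover every known connected undirected graph of maximum degree at most $\Delta$ in at most $C(\Delta,1/\Delta)\,n$ expected steps.

*Proof.* To simulate selecting arc $e$ at $x$, inspect the second offered arc. If it is $e$, take it with probability $\deg(x)/\Delta$. In all other cases take the first offered arc. This reproduces our model with $\varepsilon=1/\Delta$. $\square$

The constant in Theorem 6.2 is very large. A single partition gives a bound with an absolute constant and no degree restriction, at the cost of two logarithms.

**Theorem 6.4** (Arbitrary degrees). For every $\varepsilon\in(0,1]$, every known connected undirected graph has a tour of $V$, from any starting vertex, of expected length $O(\varepsilon^{-1}m\log^2n)$.

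*Proof.* Apply Lemma 3.3 with all vertices as centers, zero offsets, no cap, and $\beta=\alpha/4$. For each $y$,

$$
\mathbb E\sum_ie^{-\alpha d(y,U_i)}\le\int_0^\infty\alpha e^{-\alpha t}e^{2\beta t}\,dt=2.
$$

With probability at least $1/2$, all shifts are at most $H=\beta^{-1}\log(2n)$. By Markov's inequality, we can fix such shifts with

$$
\sum_i\sum_y\deg(y)e^{-\alpha d(y,U_i)}\le5m.
$$

Each nonempty $U_i$ then has depth at most $H$ over its center.

Form the sets $\bar U_i$ of Lemma 3.4. To tour $\bar U_i$, give each of its vertices an empty option of rate $1$ and repeat laps with $w=\psi_{\bar U_i}\le e^{\alpha}e^{-\alpha d(\cdot,U_i)}$. Theorem 3.2 applies with $\Lambda=2H+1$. By (1), all these options are called within $O(H\log n)$ laps in expectation. Joining the tours gives expected length $O(mH\log n)$. $\square$

**Theorem 6.5** (Limits of the linear bound). Let $\varepsilon=1/4$.

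1. For infinitely many $n$, there is a simple connected undirected graph and a start from which every policy has expected cover time $\Omega((n/\log n)^{4/3})$.
2. For every $n\ge2$, there is a strongly connected directed multigraph with in- and out-degrees at most $9$ and a start from which every policy has expected cover time at least $2^{n-1}-1$.

*Proof.* For the first claim, take $L\ge2$ layers of $q=8^{L-1}$ vertices each. Join layers $j$ and $j+1$ by an $8^j$-regular bipartite graph. Join a root, regarded as layer $0$, to all of layer $1$ and to $q$ additional leaves. Start at the root.

From layer $j$ with $1\le j<L$, any policy moves toward the root with probability at most $\frac14+\frac34\cdot\frac19=\frac13$. Define $\phi(0)=0$ and $\phi(j)-\phi(j-1)=2^{L-j}$. The expected change in $\phi$ is nonnegative in these layers and equals $-1$ in layer $L$. Returning to the root from layer $1$ therefore takes at least $\phi(1)=q^{1/3}$ expected steps.

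Each departure from the root enters layer $1$ with probability at least $3/8$. To visit all leaves, the agent must return after each of its first $q-1$ departures. The expected cover time is thus at least $\frac38(q-1)q^{1/3}$, while $n=q(L+1)+1$.

For the second claim, use states $0,\dots,n-1$. Give each interior state one forward arc and eight backward arcs, and each endpoint one arc to its neighbor. The expected change in $2^{x}$ is at most $0$ at an interior state $x$, and equals $1$ at state $0$. Reaching $n-1$ from $0$ therefore takes at least $2^{n-1}-1$ expected steps. $\square$

## 7 Conclusion and Future Work

On known connected undirected graphs of bounded degree, any fixed probability of being obeyed suffices for linear cover time. Source Laplacian eigenvectors supply weights that vary slowly enough to be implemented under noise and decay quickly enough to keep the cost of each unfinished task local.

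The result has three limitations. First, the graph is known in advance, and we do not prove a bound for the online algorithm of [3]. Whether an unknown graph of bounded degree can be covered in linear time under the same noise remains open.

Second, Theorem 6.2 establishes the existence of a policy. Its balancing flows use the exact failure distributions of recursive options, and we do not show that these can be computed efficiently.

Third, its constant is far from practical. Determining the correct dependence on $\varepsilon$ and $\Delta$, and whether a simple rule based on visitation counts attains it, are natural next steps.

## References

[1] M. C. Machado, M. G. Bellemare, and M. Bowling. A Laplacian framework for option discovery in reinforcement learning. *ICML*, 2017.

[2] Y. Jinnai, J. W. Park, D. Abel, and G. Konidaris. Discovering options for exploration by minimizing cover time. *ICML*, 2019.

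[3] A. Theophilou and Ö. Şimşek. Novel exploration via orthogonality. *NeurIPS*, 2025.

[4] U. Feige. A tight lower bound on the cover time for random walks on graphs. *Random Structures & Algorithms*, 1995.

[5] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips. Biased random walks. *Combinatorica*, 1996.

[6] J. Haslegrave, T. Sauerwald, and J. Sylvester. Time dependent biased random walks. *ACM Transactions on Algorithms*, 2022.

[7] S. Olesker-Taylor, T. Sauerwald, and J. Sylvester. Time-biased random walks and robustness of expanders. arXiv preprint, 2024.

[8] B. Bukh and Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712, 2026.

[9] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

[10] M. Elkin and O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. *SODA*, 2017.

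[11] S. Steinerberger. A spectral approach to the shortest path problem. *Linear Algebra and its Applications*, 2021.

[12] M. Klissarov and M. C. Machado. Deep Laplacian-based options for temporally-extended exploration. *ICML*, 2023.

[13] A. Georgakopoulos, J. Haslegrave, T. Sauerwald, and J. Sylvester. The power of two choices for random walks. *Combinatorics, Probability and Computing*, 2022.

[14] A. Gaudillière and C. Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields*, 2014.
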